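\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the complexity of Mumford--Shah deblurring\\ with a fixed moving average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that one-dimensional deblurring with a \emph{truncated quadratic regularization} is NP-hard when the blur is the three-point moving average. The same holds for the moving average of every fixed width $w\ge3$ and for every fixed choice of rational regularization parameters, so that the observed signal is the only input. This strengthens a theorem of Alexeev and Ward, whose reduction encodes the hard instance in the operator. If the blur kernel may vary, we show that approximating the minimum for signals of length $N$ within an additive error $N^{1-\eps}$ is strongly NP-hard, even for blurs arbitrarily close to the identity. We also discuss a consequence for sparse recovery and two limits on these results.

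\medskip\noindent
{\bf Keywords:} deconvolution, Mumford--Shah functional, truncated quadratic regularization, moving average, NP-hard, PARTITION
\end{abstract}

\section{Introduction}

Suppose that a piecewise smooth signal $x\in\bR^N$ is observed through a known linear operator $A$, giving noisy data $y\approx Ax$. A classical estimate of $x$ is a minimizer of
\begin{equation}\label{eq:J}
\cJ(x)=\norm{Ax-y}^2+\sum_{j=1}^{N-1}Q(x_{j+1}-x_j),\qquad Q(u)=\alpha\min\{u^2,\beta\},
\end{equation}
where $\alpha,\beta>0$ and the norm is Euclidean. The penalty smooths small differences and charges the flat price $\alpha\beta$ for a jump. The model goes back to Geman and Geman \cite{GG} and to Blake and Zisserman \cite{BZ}. For $A=I$ it discretizes the Mumford--Shah functional, and dynamic programming minimizes it in polynomial time \cite{Ch}.

Alexeev and Ward \cite{AW} proved that for general $A$ the problem is NP-hard, even up to an additive error. They write the numbers of a \textsf{SUBSET-SUM} instance into a row of the operator, and they choose $\alpha$ and $\beta$ according to the instance. Storath, Weinmann and Demaret \cite{SWD} later proved NP-hardness of the related inverse Potts problem. Chen et al.\ \cite{CGW} obtained strong NP-hardness, with polynomially large additive error, for separable penalties that are concave near zero, a class which excludes $Q$. Closest to our setting, quadratic minimization with an $\ell_0$ penalty is NP-hard for matrices of bandwidth two; see \cite{FG} and the note cited there.

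In all of these statements the matrix is part of the input. In deblurring, however, the operator belongs to the instrument and only the data change. The basic example is the moving average of width $w$,
\[
(A_wx)_j=\frac{x_j+x_{j+1}+\dots+x_{j+w-1}}{w},\qquad 1\le j\le N-w+1 .
\]
Here $\cJ$ is a sum of local terms along a line, all of the same form, and the results above leave open whether the algorithm for $A_1=I$ extends to it.

We show that it does not, unless P$=$NP. \emph{For every fixed $w\ge3$ and all fixed rational $\alpha,\beta>0$, minimizing \eqref{eq:J} with $A=A_w$ is NP-hard} (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). Three is the least width for which such a statement can hold, since the case $w=2$, $\alpha\le\frac14$ is tractable. The gap in our reduction is exponentially small, and no inverse-polynomial gap is possible, because each fixed width admits an approximation scheme. A large gap returns once the kernel may vary: for fixed $\alpha,\beta$ and convolutions arbitrarily close to the identity, additive error $N^{1-\eps}$ is strongly NP-hard (Theorem~\ref{thm:near}).

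The main proof uses the data to create binary choices, each between two positions of a jump. The periodic null vectors of $A_w$ carry the effect of a choice over a long distance with only polynomial loss, while the direct effect decays exponentially. This separation of scales lets us give the $i$th and $i'$th choices an interaction proportional to a prescribed product $a_ia_{i'}$.

\section{Deblurring reformulated}\label{sec:reform}

In this section and the next, $w\ge3$ and rational $\alpha,\beta>0$ are fixed, $A=A_w$, and implied constants depend only on $w,\alpha,\beta$. Signals are indexed by an interval of $N$ integers. As in \cite{AW}, we work with the differences $(Dx)_j=x_{j+1}-x_j$, and we call the index of a difference a \emph{bond}. Put
\[
B=wA,\qquad \nu=1/(\alpha w^2),\qquad \gamma=\alpha\beta w^2 .
\]
Given a vector $t$ on the bonds, choose $x^0$ with $Dx^0=t$ and let $y=Ax^0$. With $\xi=x^0-x$ and $u=D\xi$,
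\begin{equation}\label{eq:E}
w^2\cJ(x)=E(\xi):=\norm{B\xi}^2+\sum_j\min\{(t_j-u_j)^2/\nu,\ \gamma\}.
\end{equation}
A bond is \emph{broken} if its term equals $\gamma$, and \emph{smooth} otherwise. The bonds congruent to $r$ modulo $w$ form \emph{line} $r$, for $0\le r<w$. With $e=B\xi$, the increments of $u$ along a line are
\begin{equation}\label{eq:incr}
u_{j+w}-u_j=e_j-2e_{j+1}+e_{j+2}.
\end{equation}

The data can switch off any bonds that we do not need. Let $\cA$ be a set of \emph{active} bonds containing none of the first $w$, and let $E_\cA$ be \eqref{eq:E} with the sum restricted to $\cA$. On each line, give the inactive bonds the values $t_j=0,N^2,2N^2,\dots$ from left to right. Call $\xi$ \emph{clamped} if its first and last $2w$ entries vanish.

\begin{lemma}\label{lem:off}
For all large $N$ and any values of $t$ on $\cA$,
\[
\min_\xi E_\cA(\xi)\ \le\ \min_\xi E(\xi)-\gamma(N-1-|\cA|-w)\ \le\ \min_{\xi\ \mathrm{clamped}}E_\cA(\xi).
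\]
\end{lemma}

\begin{proof}
The minima exist, since each objective is the minimum of finitely many nonnegative quadratics. A minimizer of $E$ has $\norm{e}^2\le E(0)\le\gamma N$. By \eqref{eq:incr}, $u$ then varies by at most $4\norm{e}_1=O(N)$ along a line. A smooth bond has $|t_j-u_j|=O(1)$, so each line has at most one smooth inactive bond. This gives the first inequality. The second holds because the first $w$ bonds cost nothing when $\xi$ is clamped.
\end{proof}

Call the lines in $I=\{1,\dots,w-2\}$ \emph{inner} and those in $O=\{0,w-1\}$ \emph{outer}. Let $h\ge4$ be an even constant, to be fixed below. All active bonds will be among the \emph{sites}
\[
[r,m]=whm+r\quad(r\in I),\qquad [r,m]=w(hm+h/2)+r\quad(r\in O),\qquad m\in\bZ .
\]
A \emph{potential} is a sequence $\phi\colon\bZ\to\bR$ that is affine along each line between consecutive sites. We associate with it
\begin{equation}\label{eq:pot}
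c_j=2\phi_j-\phi_{j-w}-\phi_{j+w},\qquad \xi=D^TDD^T\phi,\qquad u=D\xi=(DD^T)^2\phi ,
\end{equation}
where the operators act on $\bZ$. Since $DB$ is the difference operator with step $w$, and convolutions commute,
\begin{equation}\label{eq:EL}
B^TB\xi=D^Tc .
\end{equation}

We view a function on the sites as an $\bR^w$-valued sequence in $m$, identified with its generating function in $z$. A rational function of $z$ then acts by convolution with its Laurent coefficients on the unit circle. Put $\Delta=2-z-z^{-1}$ and $\partial=(z^{-1}-z)/2$. The sequence $c$ vanishes off the sites, and on the sites
\[
c=\Delta\phi/h,\qquad u=\Gamma\phi
\]
for a $w\times w$ matrix $\Gamma(z)$ involving only $z^{-1},1,z$. The form $\sum_jc'_ju_j$ is symmetric in two finitely supported potentials $\phi',\phi$, so $\Gamma(z)^T=\Gamma(1/z)$. The stencil $(1,-4,6,-4,1)$ of $(DD^T)^2$ gives the following facts.
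\begin{itemize}
\item $C=\Gamma(1)$ is the circulant fourth difference on $\bZ/w\bZ$. It is positive semidefinite, and its kernel consists of the constants.
\item $\Gamma_{II}$ is the constant matrix $T=D_2D_2^T$, where $D_2$ is the $(w-2)\times w$ second difference matrix. Indeed, inner bonds $wk+r$ and $wk'+r'$ with $k\ne k'$ are at least $3$ apart.
\item $\Gamma_{OI}=\Gamma'+\Gamma''z^{-1}$. As $h\to\infty$, both $\Gamma'$ and $\Gamma''$ tend to $C_{OI}/2$, because outer sites lie midway between inner ones. Also $\Gamma_{OO}\to C_{OO}$ coefficientwise.
\end{itemize}

Changing the signs of $T$ in a checkerboard pattern gives a product of nonnegative bidiagonal matrices, all of whose minors are nonnegative. By Cramer's rule $T^{-1}$ is entrywise nonnegative, and it is irreducible because $T$ is. By Perron--Frobenius, the least eigenvalue $\vartheta_1>0$ of $T$ is simple and has a positive unit eigenvector $f$, which is invariant under $r\mapsto w-1-r$. Define
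\[
G=(T+\nu\Delta/h)^{-1},\qquad W_0=\Delta G/h=(1-TG)/\nu,\qquad R=\Gamma_{OO}+\nu\Delta/h-\Gamma_{OI}G\Gamma_{IO}.
\]
On the eigenspace of an eigenvalue $\vartheta$ of $T$, the coefficients of $G$ are a positive constant times $\rho_\vartheta^{|m|}$, where $0<\rho_\vartheta<1$ and $\rho_\vartheta+1/\rho_\vartheta=2+h\vartheta/\nu$. We write $\rho=\rho_{\vartheta_1}$, which is strictly the largest of these rates.

\begin{lemma}\label{lem:h}
For large $h$, the vectors $\Gamma'f$ and $\Gamma''f$ have negative entries, and
\begin{equation}\label{eq:R}
R=b\begin{pmatrix}1&-1-\zeta\partial\\-1+\zeta\partial&1\end{pmatrix}+\Delta U ,
\end{equation}
where $b>0$, $\zeta\in\bR$, the coefficients of $U$ are $O(\rho^{|m|})$, and both diagonal entries of $U$ have a positive constant coefficient.
\end{lemma}

\begin{proof}
The columns of $C$ sum to zero, so the two entries of $C_{OI}f$ sum to $-\vartheta_1\sum_rf_r<0$. They are equal by symmetry, which proves the first claim.

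The matrix $R(1)$ is a Schur complement of $C$, so it is positive semidefinite with kernel spanned by $(1,1)$. This defines $b>0$. Since $R(z)^T=R(1/z)$, the matrix $R'(1)$ is antisymmetric, and this defines $\zeta$. The remainder vanishes to second order at $z=1$. Hence, apart from $0$ and $\infty$, the function $U$ has at most simple poles at the points $\rho_\vartheta^{\pm1}$, which gives the decay. Finally, as $h\to\infty$,
\[
R\to C_{OO}-(1-\Delta/4)C_{OI}T^{-1}C_{IO}=R(1)+\tfrac14\Delta\,C_{OI}T^{-1}C_{IO}
\]
uniformly on $|z|=2$, and $\rho\to0$. The constant coefficients in question therefore tend to the diagonal entries of $\frac14C_{OI}T^{-1}C_{IO}$, which are positive.
\end{proof}

Fix such an $h$. Write the two positive coefficients as $b\sigma_0$ and $b\sigma_1$, and extend $\sigma_\ell$ to $\ell\in\bZ$ with period two.

On the outer lines we use only a few sites. Let $M$ be a large integer. \emph{Hub} $\ell$ is the site $[0,\ell M]$ for even $\ell$ and $[w-1,\ell M]$ for odd $\ell$. \emph{Segment} $i$ consists of the inner sites with $2iM<m<(2i+1)M$. Index the signal by $w-2whM^3\le j\le2whM^3$, so that $N=\Theta(M^3)$ and none of the first $w$ bonds is a site. Let $P$ be the set of inner sites and hubs among the bonds. Define a symmetric matrix $W$ on $\bR^P$ by
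\begin{equation}\label{eq:W}
\ip{v}{Wv}=\min_\xi\Big(\norm{B\xi}^2+\frac1\nu\sum_{j\in P}(v_j-u_j)^2\Big).
\end{equation}
There is a \emph{free} version, with the minimum over all $\xi$, and a \emph{clamped} version. Both are rational, have norm at most $1/\nu$, and satisfy $Wv=(v-u)|_P/\nu$ at a minimizer.

To describe $W$, let $X_\ell=\ell M$ for even $\ell$ and $X_\ell=\ell M-\zeta$ for odd $\ell$. On bounded sequences indexed by the hubs, define
\[
(\Lambda\Psi)_\ell=\frac{\Psi_\ell-\Psi_{\ell-1}}{X_\ell-X_{\ell-1}}+\frac{\Psi_\ell-\Psi_{\ell+1}}{X_{\ell+1}-X_\ell},\qquad
V=\frac1{bh}\,\Omega\Lambda(1+\sigma\Lambda)^{-1}\Omega,
\]
where $\sigma=\operatorname{diag}(\sigma_\ell)$ and $\Omega=\operatorname{diag}((-1)^\ell)$. The matrix $\Lambda$ is tridiagonal with entries $O(1/M)$. By the Neumann series, $V$ is symmetric, has bounded entries, and commutes with the shift by two. If $v$ is supported in segment $i$, its \emph{charge} $q(v)$ is the sequence equal to $\Gamma_{OI}Gv$ at hubs $2i$ and $2i+1$, and to zero at all other hubs.

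\begin{lemma}\label{lem:W}
Let each of $v,v'$ be supported in one of the segments $1,\dots,M$. For both versions of $W$,
\[
\ip{v'}{Wv}=\ip{v'}{W_0v}+\ip{q(v')}{Vq(v)}+O\big(M^{O(1)}\rho^M\norm v\norm{v'}\big).
\]
\end{lemma}

\begin{proof}
We may assume that $v$ and $v'$ are coordinate vectors, with $v$ in segment $i$. We build a potential for which $u+\nu c$ is nearly $v$ on $P$.

Let $\Psi=-(1+\sigma\Lambda)^{-1}\Omega q(v)$, so that $\Psi_\ell=O(2^{-|\ell-2i|})$. Extend it to a piecewise affine function on $\bR$ with $\Psi(X_\ell)=\Psi_\ell$. Let $\phi^0$ be a continuous piecewise affine function with the same slope changes as $\Psi/b$ at the even nodes, and no others. Define $\phi^{w-1}$ by
\[
\Psi(X)=b\big(\phi^0(X)-\phi^{w-1}(X+\zeta)\big).
\]
The values of these two functions at the integers define $\phi^O$, which grows at most linearly. On the outer lines $c$ is then supported on the hubs, where
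\[
c^O=\Omega\Lambda\Psi/(bh)=-Vq(v).
\]
On the inner lines put $\phi^I=G(v-\Gamma_{IO}\phi^O)$. Then $c^I=W_0v-G\Gamma_{IO}c^O$, and so
\begin{equation}\label{eq:vc}
\ip{v'}{c}=\ip{v'}{W_0v}+\ip{q(v')}{Vq(v)}+O(\rho^M).
\end{equation}

The vector $\tilde t=u+\nu c$ equals $v$ on the inner sites and $\Gamma_{OI}Gv+R\phi^O$ on the outer ones. Evaluate $R\phi^O$ at hub $\ell$ using \eqref{eq:R}. Near a hub the potential on the other outer line is affine, and $1\pm\zeta\partial$ translates an affine function by $\pm\zeta$. So the first term of \eqref{eq:R} contributes $(-1)^\ell\Psi_\ell$. The second contributes $(-1)^\ell\sigma_\ell(\Lambda\Psi)_\ell$, plus terms from hubs at distance at least $M$. The two main terms add up to $-q(v)_\ell$. Thus $\tilde t=O(\rho^M2^{-|\ell-2i|})$ at hub $\ell$.

It remains to cut off. We have $c[r,m]=O(2^{-|m-2iM|/M})$. Hence, on the side $\pm(m-2iM)\ge0$, the potential is within $O(M^22^{-|m-2iM|/M})$ of a sequence $\phi^\pm$ that is affine on each line. Now $u=\tilde t-\nu c$ tends to zero along the inner sites and hubs, and these meet every line infinitely often. Since $(DD^T)^2\phi^\pm$ is affine on each line, it vanishes. So $\phi^\pm$ is a polynomial in $j$, and by its growth it is affine in $j$.

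Replace $\phi$ by $\phi^\pm$ at the inner sites and hubs with $\pm m>M^3$, and interpolate along each line between consecutive inner sites or hubs. This changes $\phi$ by $O(\rho^M)$ uniformly. The new $\xi$ is clamped, being a third difference, and the new $c$ is supported in $P$. By \eqref{eq:EL}, this $\xi$ minimizes \eqref{eq:W} for the new data $\tilde t|_P$. Therefore $W(\tilde t|_P)=c$ in both versions. Since $\norm{\tilde t|_P-v}\le M^{O(1)}\rho^M$, the lemma follows from \eqref{eq:vc}.
\end{proof}

The property of $V$ that drives the reduction is that a suitable pair of charges of the same sign is invisible from the left.

\begin{lemma}\label{lem:oneway}
There are a sequence $q^\circ$ supported on hubs $0,1$ and numbers $\kappa,\lambda$ such that
\[
(Vq^\circ)_\ell=0\quad(\ell<0),\qquad (Vq^\circ)_{2i}=\kappa\lambda^i\quad(i\ge1).
\]
Each of $q^\circ_0,q^\circ_1,\kappa,\lambda$ is positive and lies between $M^{-O(1)}$ and $M^{O(1)}$.
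\end{lemma}

\begin{proof}
Set $\Psi_\ell=0$ for $\ell\le0$ and $\Psi_1=1$, and require $((1+\sigma\Lambda)\Psi)_\ell=0$ for $\ell\ge2$. These equations read $\Psi_\ell=p_\ell\Psi_{\ell-1}+p'_\ell\Psi_{\ell+1}$, with positive coefficients of period two and size $\Theta(1/M)$. By contraction they have a unique bounded solution. It satisfies $0\le\Psi_\ell\le1$, $\Psi_2\ge p_2$ and $\Psi_3\ge p_2p_3$. Uniqueness gives $\Psi_{\ell+2}=\lambda\Psi_\ell$ for $\ell\ge1$, with $\lambda=\Psi_3$.

Let $q^\circ=-\Omega(1+\sigma\Lambda)\Psi$. Its only nonzero entries are $q^\circ_0=\sigma_0/(X_1-X_0)$ and $q^\circ_1=1+O(1/M)$. The sequence $Vq^\circ=-\Omega\Lambda\Psi/(bh)$ vanishes for $\ell<0$ and equals $\Psi_{2i}/(bh\sigma_0)$ at $\ell=2i\ge2$. Take $\kappa=\Psi_2/(\lambda bh\sigma_0)$.
\end{proof}

\section{Reduction from \textsf{PARTITION}}

The problem \textsf{PARTITION} asks, for positive integers $a_1,\dots,a_n$, whether some choice of signs gives $\sum_i\pm a_i=0$. It is an NP-complete special case of \textsf{SUBSET-SUM} \cite{GJ}. We will reproduce the usual quadratic form $(\sum_i\pm a_i)^2$ inside $E$. Following \cite{AW}, we represent a binary choice by two coordinates of which exactly one pays the full penalty. Here the data alone must enforce this.

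For a constant $g\ge2$, the \emph{cell} centered at $m_0$ consists of the inner sites with $|m-m_0|<g$. Its \emph{terminals} are $[1,m_0\pm1]$. The restriction of $W_0$ to a cell is positive definite. Let $v^\pm$ minimize $\ip{v}{W_0v}$ among vectors supported on the cell with $v[1,m_0\pm1]=1$. By reflection the two minima have the same value $\mu>0$. Since $W_0\le\Delta T^{-1}/h$, a tent function shows that $\mu=O(1/g)$. Put $\tau_*=\sqrt{\gamma(6h+\nu)}$ and fix $g$ so large that
\begin{equation}\label{eq:g}
\mu\,(2\tau_*/\rho)^2\le\gamma/2 .
\end{equation}
Write $\bar v=(v^++v^-)/2$ and $\hat v=(v^+-v^-)/2$, so that $sv^s=s\bar v+\hat v$ for $s=\pm1$.

\begin{lemma}\label{lem:cell}
As $d\to\infty$, each component of $(\Gamma_{OI}G\bar v)(m_0\pm d)$ is asymptotic to a negative constant times $\rho^d$. So is $\ip{\bar v'}{W_0\bar v}$, where $\bar v'$ is the translate of $\bar v$ by $d$.
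\end{lemma}

\begin{proof}
In an eigenbasis of $T$, the restriction of $W_0=(1-TG)/\nu$ to the cell splits into positive definite blocks with negative off-diagonal entries. Such blocks have nonnegative inverses. The vector $v^\pm$ is $\mu$ times the inverse of this restriction applied to a coordinate vector on line $1$, and $f_1>0$. Hence $\ip{f}{\bar v(m)}$ is nonnegative and not identically zero. It follows that $\rho^{-d}(G\bar v)(m_0\pm d)$ tends to a positive multiple of $f$. The first claim now follows from Lemma~\ref{lem:h}, and the second from $W_0=(1-TG)/\nu$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix an integer $w\ge3$ and rational $\alpha,\beta>0$, and let $A=A_w$. From positive integers $a_1,\dots,a_n$ one can compute in polynomial time a length $N$, a rational vector $y$, and rational numbers $K<K'$ with the following property. If $\sum_i\pm a_i=0$ for some choice of signs, then $\min\cJ\le K$. Otherwise $\min\cJ\ge K'$.
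\end{theorem}

\begin{proof}
Let $L$ be the fourth power of the bit length of the input. We may assume that $L$ is large, by scaling the $a_i$. Put $M=14L$. The notation $O^*$ hides factors $2^{o(L)}$, which include the $a_i$, polynomials in $M$, and $\lambda^{\pm n}$.

\medskip\noindent\emph{Step 1: the data.}
For $1\le i\le n$, let $q^{\circ,i}$ be $q^\circ$ shifted to hubs $2i,2i+1$, let $\delta_{2i}$ be the unit vector at hub $2i$, and set
\[
q^i=\rho^{4L}a_i\big(\lambda^iq^{\circ,i}+\rho^L\lambda^{-i}\kappa^{-1}\delta_{2i}\big).
\]
For $i<i'$, Lemma~\ref{lem:oneway} shows that $Vq^{\circ,i'}$ vanishes on the support of $q^i$, and that $(Vq^{\circ,i})_{2i'}=\kappa\lambda^{i'-i}$. Therefore
\begin{equation}\label{eq:qq}
\ip{q^i}{Vq^{i'}}=\rho^{9L}a_ia_{i'}+O^*(\rho^{10L})\qquad(i\ne i').
\end{equation}

Both nonzero entries of $q^i$ are positive and of size $\rho^{4L+o(L)}$. For $\ell\in\{2i,2i+1\}$, place a cell in segment $i$ with center $m_\ell$, and denote its vectors by $v^\pm_\ell,\bar v_\ell,\hat v_\ell$. By Lemma~\ref{lem:cell} we can choose $m_\ell$ and an amplitude $\tau_\ell$ so that
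\begin{equation}\label{eq:tau}
\tau_\ell\,q(\bar v_\ell)_\ell=-q^i_\ell,\qquad \tau_*\le\tau_\ell\le2\tau_*/\rho,\qquad |m_\ell-\ell M|=4L+o(L).
\end{equation}
The two cells of a segment are then $6L+o(L)$ apart, and each is $10L+o(L)$ from the other hub of its segment.

Let $\cA$ consist of the terminals and of all elements of $P$ outside the cells. On $\cA$ set $t=0$, except that
\[
t[1,m_\ell\pm1]=\pm\tau_\ell+\theta_\ell .
\]
The offsets $\theta_\ell$ are defined as follows. Write the restriction of $W$ to the union of the cells as $W_1+Y$, where $W_1$ is the direct sum of the restrictions of $W_0$ to the individual cells. By Lemma~\ref{lem:W}, $\norm Y=O^*(\rho^{6L})$, and the two versions of $Y$ differ by $O^*(\rho^{14L})$. Using the free version, put
\[
\hat v_*=\sum_\ell\tau_\ell\hat v_\ell,\qquad \theta_\ell=-\ip{\bar v_\ell}{Y\hat v_*}/\mu=O^*(\rho^{6L}).
\]
Off $\cA$, define $t$ as in Lemma~\ref{lem:off}.

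\medskip\noindent\emph{Step 2: the intended configurations.}
For $s\in\{\pm1\}^{2n}$, let $F(s)$ be the minimum of $\ip{v}{Wv}$ over vectors $v$ supported on the cells with $v[1,m_\ell+s_\ell]=s_\ell\tau_\ell+\theta_\ell$ for all $\ell$. This corresponds to breaking the other terminal of every cell. All estimates in this step hold for both versions of $W$.

With $W_1$ in place of $W$, the minimizer is $v_s=\sum_\ell(s_\ell\tau_\ell+\theta_\ell)v_\ell^{s_\ell}$. Any other admissible vector $v_s+v'$ has $\ip{v'}{W_1v_s}=0$, so its value is
\[
\ip{v_s}{Wv_s}+2\ip{v'}{Yv_s}+\ip{v'}{(W_1+Y)v'}.
\]
The least eigenvalue of $W_1$ is a positive constant. Hence $F(s)=\ip{v_s}{Wv_s}+O^*(\rho^{12L})$. Now
\[
\ip{v_s}{W_1v_s}=\mu\sum_\ell(s_\ell\tau_\ell+\theta_\ell)^2,\qquad
v_s=\sum_\ell s_\ell\tau_\ell\bar v_\ell+\hat v_*+O^*(\rho^{6L}).
\]
On expanding, the terms linear in $s$ cancel by the choice of $\theta_\ell$. We obtain
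\begin{equation}\label{eq:ising}
F(s)=F_0+\sum_{\ell\ne\ell'}H_{\ell\ell'}s_\ell s_{\ell'}+O^*(\rho^{12L}),
\end{equation}
where, in terms of the free version,
\[
H_{\ell\ell'}=\tau_\ell\tau_{\ell'}\ip{\bar v_\ell}{W\bar v_{\ell'}},\qquad
F_0=\sum_\ell\tau_\ell^2\big(\mu+\ip{\bar v_\ell}{Y\bar v_\ell}\big)+\ip{\hat v_*}{Y\hat v_*}.
\]

By Lemmas~\ref{lem:W} and~\ref{lem:cell}, $H_{2i,2i+1}=-\rho^{6L+o(L)}$, whereas couplings between different segments are $O^*(\rho^{8L})$. So every minimizer of the sum in \eqref{eq:ising} has $s_{2i}=s_{2i+1}$ for all $i$. By Lemma~\ref{lem:W} and \eqref{eq:tau}, the four couplings between segments $i\ne i'$ add up to $\ip{q^i}{Vq^{i'}}+O^*(\rho^{14L})$. Put $F_1=F_0+2\sum_iH_{2i,2i+1}-\rho^{9L}\sum_ia_i^2$. Then \eqref{eq:qq} gives
\begin{equation}\label{eq:minF}
\min_sF(s)=F_1+\rho^{9L}\min_{\pm}\Big(\sum_i\pm a_i\Big)^2+O^*(\rho^{10L}).
\end{equation}

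\medskip\noindent\emph{Step 3: no other configuration is better.}
We claim that
\begin{equation}\label{eq:sandwich}
2n\gamma+\min_sF^{\mathrm{free}}(s)\le\min_\xi E_\cA(\xi),\qquad
\min_{\xi\ \mathrm{clamped}}E_\cA(\xi)\le2n\gamma+\min_sF^{\mathrm{clamped}}(s).
\end{equation}
For the second inequality, bound the term of one terminal in each cell by $\gamma$ and every other term by its quadratic branch.

For the first, take any $\xi$. Suppose that exactly one terminal of each cell is broken and that all other active bonds are smooth. Let $s$ record the smooth terminals. In \eqref{eq:W} take $v=t$ on the smooth active bonds and $v=u$ on the rest of $P$. This gives $E_\cA(\xi)\ge2n\gamma+F^{\mathrm{free}}(s)$. Since $F(s)=\mu\sum_\ell\tau_\ell^2+o(1)$ for all $s$, it now suffices to show that every other $\xi$ satisfies
\begin{equation}\label{eq:bad}
E_\cA(\xi)\ge\sum_\ell(\gamma+\mu\tau_\ell^2)+\gamma/2-o(1).
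\end{equation}

Let $u(m)\in\bR^I$ list the values of $u$ on the inner sites with index $m$, and write $|x|_*^2=x^TT^{-1}x$. By \eqref{eq:incr}, the vector $(u_{w(k+1)+r}-u_{wk+r})_{r\in I}$ is $D_2$ applied to $(e_{wk+1},\dots,e_{wk+w})$. These blocks of $e$ are disjoint, and $|D_2x|_*\le\norm x$. By Cauchy--Schwarz,
\[
\norm{B\xi}^2\ge\frac1h\sum_m|u(m+1)-u(m)|_*^2 .
\]
Let $E_\ell$ be the part of the right side within the window $|m-m_\ell|\le L$, plus the penalties of the active inner sites in that window. The windows are disjoint. There are three cases.
\begin{enumerate}
\item[(a)] Both terminals are smooth. Their data differ by $2\tau_\ell$, and $x_1^2\le6|x|_*^2$ for all $x$. Cauchy--Schwarz gives $E_\ell\ge(2\tau_\ell)^2/(12h+2\nu)\ge2\gamma$.
\item[(b)] At least two active inner sites in the window are broken. Then $E_\ell\ge2\gamma$.
\item[(c)] One terminal is broken and all other active inner sites in the window are smooth. We show that $E_\ell\ge\gamma+\mu\tau_\ell^2-O(1/L)$. By \eqref{eq:g} we may assume $E_\ell\le2\gamma$. As $t=0$ at the inner sites of the window outside the cell, on each side of the cell there is an index $m$ in the window with $\norm{u(m)}^2=O(1/L)$. Let $u'$ equal $u$ between these two indices, inclusive, and zero elsewhere. Let $v$ equal $t$ at the smooth terminal, $u$ on the rest of the cell, and zero elsewhere. Then
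\[
E_\ell-\gamma+O(1/L)\ge\frac1h\sum_m|u'(m+1)-u'(m)|_*^2+\frac1\nu\norm{v-u'}^2\ge\ip{v}{W_0v}.
\]
The last step minimizes over $u'$ in Fourier space, using $(hT/\Delta+\nu)^{-1}=W_0$. Finally $\ip{v}{W_0v}\ge\mu(\tau_\ell-|\theta_\ell|)^2$, as required.
\end{enumerate}
In cases (a) and (b), \eqref{eq:g} gives $E_\ell\ge\gamma+\mu\tau_\ell^2+\gamma/2$. A broken active bond not counted in any window costs a further $\gamma$. Since $n/L\to0$, this proves \eqref{eq:bad}, and hence \eqref{eq:sandwich}.

\medskip\noindent\emph{Step 4: precision.}
Lemma~\ref{lem:off}, \eqref{eq:minF} and \eqref{eq:sandwich} combine to give
\[
w^2\min\cJ=E_*+\rho^{9L}\min_\pm\Big(\sum_i\pm a_i\Big)^2+O^*(\rho^{10L}),
\]
where $E_*=F_1+\gamma(2n+N-1-|\cA|-w)$. The function $E$ is Lipschitz in each $t_j$ with constant $2\sqrt{\gamma/\nu}$. So this estimate survives rounding the $4n$ terminal values to rationals within $\rho^{11L}$, after which $y$ is rational. Let $w^2K$ and $w^2K'$ be rationals within $\rho^{11L}$ of $E_*+\rho^{9L}/3$ and $E_*+2\rho^{9L}/3$.

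These numbers can be computed in polynomial time. The quantities $\rho_\vartheta,b,\zeta,\sigma_\ell,\mu,v^\pm$ and the constants in the expansion of $G$ are fixed and algebraic. The contraction in Lemma~\ref{lem:oneway} converges geometrically. The matrix $W$ is found by rational Gaussian elimination in dimension $O(L^3)$. In \eqref{eq:tau}, consecutive positions change $\tau_\ell$ by a factor tending to $1/\rho$, while the allowed range has ratio $2/\rho$, so approximate comparisons suffice to choose $m_\ell$. The remaining arithmetic involves numbers of size at most $2^{O(L)}$ and divisors of size at least $2^{-O(L)}$. Polynomially many bits are therefore enough.
\end{proof}

\begin{corollary}\label{cor:main}
For every fixed $w\ge3$ and rational $\alpha,\beta>0$, deciding from $y$ and $K$ whether $\min\cJ\le K$ for $A=A_w$ is NP-complete. The same holds if $A_w$ is completed to a square matrix by zero padding, reflection or periodic extension. If $\beta$ is part of the input, approximating $\min\cJ$ within any fixed additive error is NP-hard.
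\end{corollary}

\begin{proof}
The set of broken bonds is a certificate, since what remains is a least squares problem. Hardness is Theorem~\ref{thm:main}. Extra boundary rows add to $E$ a nonnegative term that vanishes on clamped vectors, so Lemma~\ref{lem:off} is unchanged. For the last claim, replacing $(y,\beta)$ by $(ky,k^2\beta)$ multiplies the minimum, and hence the gap, by $k^2$.
\end{proof}

\section{Blurs close to the identity}

If the kernel may depend on the instance, a much shorter perturbation argument gives a large gap with $\alpha$ and $\beta$ still fixed.

\begin{theorem}\label{thm:near}
Fix rational $\alpha,\beta>0$ and $0<\eps<1$. Approximating $\min\cJ$ within additive error $N^{1-\eps}$ is NP-hard, even if $A$ is an $N\times N$ circulant matrix with nonnegative entries, unit row sums and $\norm{A-I}\le\eps$, and all numerators and denominators in $A$ and $y$ are bounded by a polynomial in $N$.
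\end{theorem}

The exponent is optimal, since $0\le\min\cJ\le\alpha\beta N$ for invertible $A$.

\begin{proof}
We reduce from computing the independence number $\iota$ of a graph on $\{1,\dots,n\}$, with $n$ large \cite{GJ}. Let the graph have $m$ edges, and put
\[
\eta=n^{-6},\qquad k=n^{\lceil10/\eps\rceil},\qquad N=27n^3k,\qquad p_i=3(2ni^2+i)\le9n^3 .
\]
The differences $p_i-p_j$ with $i>j$ are distinct: a third of the difference determines $i-j$ modulo $2n$, and then $i+j$. Let $Z$ be the cyclic shift. Define $X=\sum(Z^{p_i-p_j}-I)$, summed over the edges with $i>j$, and $A=I+\eta X$. Then $\norm X\le n^2$, and $A$ has the stated form.

Let $P=\{p_i+27n^3\ell:1\le i\le n,\ 0\le\ell<k\}$. Take $y=Ax^0$, where $x^0_1=0$ and $Dx^0$ equals $\tau$ on $P$ and $N$ elsewhere, with $\tau=\Theta(1)$ chosen below. A minimizer has $\norm{x-x^0}=O(\sqrt N)$, so all bonds outside $P$ are broken. Solving the least squares problem for each set $S$ of smooth bonds gives
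\[
\min\cJ=\alpha\beta(N-1)+\min_{S\subseteq P}\Big(\tau^2\,\mathbf 1^T(\Phi_{SS})^{-1}\mathbf 1-\alpha\beta|S|\Big),\qquad
\Phi=\frac1\alpha I+D(A^TA)^{-1}D^T .
\]
In operator norm, $(A^TA)^{-1}=I-\eta(X+X^T)+O(\eta^2n^4)$. All offsets in $X$ and all elements of $P$ are multiples of $3$. Therefore
\[
\Phi_{PP}=\chi I-2\eta H+O(\eta^2n^4),\qquad \chi=1/\alpha+2+4\eta m,
\]
where $H$ is the adjacency matrix of $k$ disjoint copies of the graph. Choose $\tau\in\eta^2\bZ$ with $\tau^2(1/\chi+2\eta/\chi^2)=\alpha\beta+O(\eta^2)$. If $S$ spans $m(S)$ edges, the expression minimized above is
\[
\frac{2\eta\tau^2}{\chi^2}\big(2m(S)-|S|\big)+O(\eta^2n^5k).
\]
Deleting an endpoint of a spanned edge decreases $2m(S)-|S|$, so its minimum is $-k\iota$. Both $\eta^2n^5k$ and $N^{1-\eps}$ are $O(\eta k/n)$. Hence an approximation within $N^{1-\eps}$ determines $\iota$.
\end{proof}

\section{Connection to sparse recovery and tractable cases}

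The truncated quadratic is a smoothed counting penalty:
\begin{equation}\label{eq:l0}
Q(u)=\min_{v\in\bR}\big(\alpha(u-v)^2+\alpha\beta|v|_0\big),
\end{equation}
where $|v|_0$ is $0$ for $v=0$ and $1$ otherwise. With $w=3$, $\alpha=1/9$ and $\beta=1$, Corollary~\ref{cor:main} shows that minimizing
\[
\norm{Bx-y}^2+\norm{Dx-v}^2+\norm v_0
\]
over $x$ and $v$ is NP-hard. Here $B$ and $D$ are the convolutions with $(1,1,1)$ and $(-1,1)$. Eliminating $x$ by orthogonal projection gives one explicit rational matrix $T_N$ for each $N$ such that minimizing $\norm{T_Nv-y'}^2+\norm v_0$ is NP-hard with $y'$ as the only input.

In the other direction, two known methods for sparse quadratic problems mark the limits of Theorem~\ref{thm:main}. The first is the submodularity argument of Han, G\'omez and Pang \cite{HGP}.

\begin{proposition}
For $A=A_2$ and $\alpha\le\frac14$, the function $\cJ$ can be minimized exactly in polynomial time.
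\end{proposition}

\begin{proof}
Apply \eqref{eq:l0} and change signs alternately. The objective becomes $\Phi(x,v)+\alpha\beta\norm v_0$, where
\[
\Phi(x,v)=\sum_j\Big(\tfrac12(x_j-x_{j+1})-(-1)^jy_j\Big)^2+\alpha\sum_j(x_j+x_{j+1}-v_j)^2 .
\]
For $\alpha\le\frac14$ all mixed second derivatives of $\Phi$ are nonpositive, so $\Phi$ is submodular. For sets $S,S'$ of bonds, let $F(S,S')$ be $\alpha\beta(|S|+N-1-|S'|)$ plus the minimum of $\Phi$ subject to $v_j\le0$ off $S$ and $v_j\ge0$ on $S'$. Then $\min F=\min\cJ$. The coordinatewise maximum and minimum of two feasible points are feasible for the unions and the intersections of their sets, respectively. So $F$ is submodular. Its values are convex quadratic programs, which are solvable exactly in polynomial time \cite{KTK}, and a submodular set function can be minimized in polynomial time from its values \cite{GLS}.
\end{proof}

The second is dynamic programming on a grid, in the spirit of the approximation schemes for banded problems in \cite{GHL,BC}.

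\begin{proposition}
Fix $w\ge2$ and rational $\alpha,\beta>0$, and let $A=A_w$. For $0<\delta<1$, a point $x$ with $\cJ(x)\le\min\cJ+\delta$ can be found in time polynomial in $1/\delta$ and the bit length of $y$.
\end{proposition}

\begin{proof}
Since $A$ has full row rank, we can write $y=Ax^0$ and use \eqref{eq:E} with $t=Dx^0$. A minimizer $\xi$ has $\norm e_1=O(N)$ and $\xi_{j+w}-\xi_j=e_{j+1}-e_j$. So it is within $O(N)$, in each coordinate, of a $w$-periodic vector $\xi^\circ\in\ker B$. Such a vector is determined by the values $u^\circ_r$ of $D\xi^\circ$ on the $w$ lines, which are arbitrary subject to having sum zero.

If line $r$ has a smooth bond $j$, then $u_r^\circ=t_j+O(N)$. By adding an element of $\ker B$ to both $\xi$ and $\xi^\circ$, we can make $u^\circ_r=0$ on all but at most one of the lines without a smooth bond, leaving $u$ unchanged on the other lines. This does not increase $E$. Thus some minimizer lies in one of $wN^{w-1}$ explicit cubes of side $O(N)$.

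Rounding a minimizer to a grid whose mesh is a small constant times $\delta/N$ increases $E$ by at most $\delta$. Each term of $E$ involves at most $w$ consecutive coordinates, so dynamic programming finds the best grid point of each cube in polynomial time.
\end{proof}

We do not settle the exact problem for $w=2$ with $\alpha>\frac14$. Our reduction also depends on the null vectors of the moving average, and it leaves open the case of a fixed kernel whose Fourier transform has no zeros.

\begin{thebibliography}{99}
\bibitem{AW} B.~Alexeev and R.~Ward, On the complexity of Mumford--Shah type regularization, viewed as a relaxed sparsity constraint, arXiv:1001.2952, 2010.
\bibitem{BC} D.~Bienstock and T.~Chen, Solving convex QPs with structured sparsity under indicator conditions, arXiv:2411.11722, 2024.
\bibitem{BZ} A.~Blake and A.~Zisserman, \emph{Visual Reconstruction}, MIT Press, 1987.
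\bibitem{Ch} A.~Chambolle, Image segmentation by variational methods: Mumford and Shah functional and the discrete approximations, \emph{SIAM J. Appl. Math.} 55 (1995), 827--863.
\bibitem{CGW} Y.~Chen, D.~Ge, M.~Wang, Z.~Wang, Y.~Ye and H.~Yin, Strong NP-hardness for sparse optimization with concave penalty functions, \emph{Proc. ICML}, 2017; arXiv:1501.00622.
\bibitem{FG} S.~Fattahi and A.~G\'omez, Probabilistically exact convexification of mixed-integer quadratic optimization with indicators, arXiv:2611.15492, 2026.
\bibitem{GJ} M.~R.~Garey and D.~S.~Johnson, \emph{Computers and Intractability}, Freeman, 1979.
\bibitem{GG} S.~Geman and D.~Geman, Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images, \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 6 (1984), 721--741.
\bibitem{GHL} A.~G\'omez, S.~Han and L.~Lozano, Real-time solution of quadratic optimization problems with banded matrices and indicator variables, preprint, 2024.
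\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver, The ellipsoid method and its consequences in combinatorial optimization, \emph{Combinatorica} 1 (1981), 169--197.
\bibitem{HGP} S.~Han, A.~G\'omez and J.-S.~Pang, On polynomial-time solvability of combinatorial Markov random fields, preprint, 2022.
\bibitem{KTK} M.~K.~Kozlov, S.~P.~Tarasov and L.~G.~Khachiyan, The polynomial solvability of convex quadratic programming, \emph{USSR Comput. Math. Math. Phys.} 20 (1980), 223--228.
\bibitem{SWD} M.~Storath, A.~Weinmann and L.~Demaret, Jump-sparse and sparse recovery using Potts functionals, \emph{IEEE Trans. Signal Process.} 62 (2014), 3654--3666; arXiv:1304.4373.
\end{thebibliography}

\end{document}
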